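\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumerate,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}

\newcommand{\bigO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\cell}{\mathcal C}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\lft}{\mathsf L}
\newcommand{\rgt}{\mathsf R}
\newcommand{\NCC}{\ensuremath{\textnormal{NCC}}\xspace}
\newcommand{\BCC}{\ensuremath{\textnormal{BCC}}\xspace}
\newcommand{\MPC}{\ensuremath{\textnormal{MPC}}\xspace}
\newcommand{\CONGEST}{\ensuremath{\textnormal{CONGEST}}\xspace}

\title{Unconditional Lower Bounds for Triangle Detection\\in the Node-Capacitated and Broadcast Clique}
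\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study decision problems in the Node-Capacitated Clique ($\NCC$), where each of $n$ nodes knows its neighbors in an input graph and exchanges $C$ words per round. We prove that randomized triangle detection takes $\Omega(\min\{a,\sqrt n\}/(C\log n))$ rounds on graphs of arboricity at most $a$, for every $a$ above a constant. The same bound holds for deciding whether two given nodes have distance $4$ or $6$. Massively Parallel Computation ($\MPC$) solves the latter problem in constant time with linear total memory. Thus a simulation in $\NCC$ with matching total bandwidth has polynomial overhead, although the output is a single bit.

The method extends to the broadcast congested clique, where we show that randomized triangle detection with $\bigO(\log n)$-bit messages takes $\Omega(n^{1/3}/\log n)$ rounds. To the best of our knowledge, polynomial lower bounds for triangle detection in these two models were previously known only for deterministic algorithms. We also show that detecting a triangle within polynomially many rounds takes $\Omega(n^{3/2}/\log n)$ point-to-point messages of $\bigO(\log n)$ bits, even without a capacity bound.
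\end{abstract}

\tableofcontents

\section{Introduction}

Models with any-to-any communication remove distance as an obstacle and leave bandwidth as the scarce resource. They differ in how the input is handed out. In the massively parallel computation (\MPC) model \cite{KSV10}, the edges of a graph are spread evenly over the machines. In the node-capacitated clique (\NCC) \cite{AGG19}, every vertex is a machine and starts with all of its incident edges, which may be far more than it can send.

Schneider and Werthmann \cite{SW25} compare the two models at equal total bandwidth. They simulate \MPC in \NCC with constant overhead when the capacity $C$ exceeds the arboricity $a$ by a factor $n^\delta$. They also show that \emph{listing} triangles takes $\Omega(a/(C\log n))$ rounds for $a\le n^{1/3}$. Since this bound comes from the size of the output, they go on to ask about decision problems, for which they obtain an impossibility result under a hypothesis from circuit complexity.

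Lower bounds for decision problems are difficult here because every edge is known to both of its endpoints. Algorithms exploit this redundancy. With linear sketches \cite{AGM12,KKT15}, a minimum spanning tree of any graph takes only polylogarithmically many \NCC rounds \cite{AGG19}. The redundancy also defeats the usual reductions from two-party communication. However we split the nodes between two players, one of them holds two corners of any given triangle and sees all three of its edges.

Drucker, Kuhn and Oshman \cite{DKO14} therefore reduce from three-party set disjointness in the number-on-forehead model. They obtain a nearly linear lower bound for \emph{deterministic} triangle detection in the broadcast congested clique (\BCC), which carries over to \NCC. For randomized algorithms, the square-root lower bound for three-party disjointness \cite{She14} is too weak to give anything through their reduction, and they leave this case open.

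We prove polynomial lower bounds for randomized triangle detection in both models. In \NCC we recover the bound that \cite{SW25} prove for listing, in the larger range $a\le\sqrt n$. We do not improve the bound for three-party disjointness. Instead we use unbalanced graphs, in which two of the three parties consist of few nodes, and we exploit that the third is divided into many separate players.

\subsection{Models}

The input is an undirected graph on $n$ nodes with identifiers $[n]=\{1,\dots,n\}$. In the distributed models, each node knows $n$, its own identifier and those of its neighbors. Communication takes place in synchronous rounds and local computation is unrestricted. A word has $\Theta(\log n)$ bits.

\subparagraph*{Node-Capacitated Clique} In $\NCC(C)$ a node may address any other node. It sends at most $C$ words and receives at most $C$ words per round, and every message counts as at least one word. Our proofs apply whether excess messages are forbidden, as in \cite{SW25}, or dropped by an adversary, as in \cite{AGG19}. In the second case we fix a deterministic dropping rule.

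\subparagraph*{Broadcast Congested Clique} In $\BCC(B)$ every node broadcasts at most $B$ bits per round, and all nodes receive all broadcasts. This model simulates broadcast \CONGEST with $B$-bit messages. For a suitable $B\in\bigO(C\log n)$ it also simulates $\NCC(C)$.

\subparagraph*{Massively Parallel Computation} In $\MPC(M,S)$ the edges are distributed over $M$ machines. Each machine stores at most $S$ words and exchanges at most $S$ words per round. We take $S=n^\delta$ for a constant $\delta\in(0,1)$. The distributed model with the same total bandwidth is $\NCC(MS/n)$.

\subparagraph*{Randomization} All our lower bounds allow shared randomness and two-sided error $1/3$.

\subsection{Problem Definitions}

Each node outputs one bit, and the answer of an algorithm is ``yes'' if some node outputs $1$. The \emph{arboricity} of a graph is the least number of forests that cover its edges. It is at most $d$ if the nodes can be deleted one by one so that each has at most $d$ remaining neighbors when it is deleted.

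\begin{definition}[Decision problems]
\emph{Triangle detection} asks whether the input graph contains a triangle. In the \emph{distance problem}, two globally known nodes $s,t$ are promised to have distance $4$ or $6$, and the question is whether their distance is $4$.
\end{definition}

Throughout, $a_0$ is a sufficiently large absolute constant and $n$ is sufficiently large. All our hard graphs are connected and have diameter at most $6$.

\subsection{Overview and Contributions}

Table~\ref{tab:results} places our bounds next to the closest earlier ones. All of ours follow from one communication game, which we analyze in Section~\ref{sec:game}.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Source & Problem & Model & Lower bound & Requirements\\
\midrule
\cite{DKO14} & triangle detection & $\BCC(B)$ & $n^{1-o(1)}/B$ rounds & deterministic\\
\cite{SW25} & triangle listing & $\NCC(C)$ & $\Omega(a/(C\log n))$ rounds & $a\le n^{1/3}$\\
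\midrule
Thm.~\ref{thm:ncc} & triangle detection & $\NCC(C)$ & $\Omega(a/(C\log n))$ rounds & $a_0\le a\le\sqrt n$\\
Thm.~\ref{thm:ncc} & distance problem & $\NCC(C)$ & $\Omega(a/(C\log n))$ rounds & $a_0\le a\le\sqrt n$\\
Thm.~\ref{thm:messages} & triangle detection & any-to-any & $\Omega(n^{3/2}/\log n)$ words & $n^{\bigO(1)}$ rounds\\
Thm.~\ref{thm:bcc} & triangle detection & $\BCC(B)$ & $\Omega(a/B)$ rounds & $a_0\le a\le n^{1/3}$\\
\bottomrule
\end{tabular}
\caption{Lower bounds on $n$-node graphs, where $a$ bounds the arboricity. The last four rows hold for randomized algorithms.}
\label{tab:results}
\end{table}

\subparagraph*{Decision Problems in \NCC} Our first result shows that the dependence on the arboricity persists when the output is one bit.

\begin{theorem*}[cf.\ Thm.~\ref{thm:ncc}]
For $a\ge a_0$, randomized algorithms for triangle detection or for the distance problem on graphs of arboricity at most $a$ take $\Omega(\min\{a,\sqrt n\}/(C\log n))$ rounds in $\NCC(C)$.
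\end{theorem*}

The distance problem takes constantly many rounds in $\BCC(1)$, so its lower bound cannot be inherited from the broadcast model. Augustine et al.\ \cite{AGG19} compute a breadth-first search (BFS) tree of a graph with diameter $D$ in $\bigO((a+D+\log n)\log n)$ rounds for $C\in\Theta(\log n)$. They expect that many problems need time linear in $a$. A BFS tree rooted at $s$ solves the distance problem in $\bigO(1)$ further rounds. Thus the theorem confirms their expectation for BFS, up to polylogarithmic factors, for all $a\le\sqrt n$.

\subparagraph*{Impossibility of \MPC Simulation in \NCC} In \MPC, four steps of BFS take constantly many rounds. This gives the following separation.

\begin{theorem*}[cf.\ Cor.~\ref{cor:separation}]
Let $2n\le m\le n^{3/2}$. On graphs with at most $m$ edges, the distance problem takes $\bigO(1)$ rounds in $\MPC(M,S)$ with $MS\in\Theta(m)$, but $\Omega(n/(m^{2/3}\log n))$ rounds in $\NCC(MS/n)$.
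\end{theorem*}

For linear total memory the overhead is $\Omega(n^{1/3}/\log n)$. The arboricity of our graphs exceeds the capacity. Hence we do not remove the circuit hypothesis of \cite{SW25} for graphs of constant arboricity. Nor do we meet their barrier, which concerns capacity equal to the maximum degree.

\subparagraph*{Message Complexity} The bottleneck for triangle detection does not disappear if a few nodes are given more bandwidth.

\begin{theorem*}[cf.\ Thm.~\ref{thm:messages}]
A randomized algorithm that detects triangles in $n^{\bigO(1)}$ rounds sends $\Omega(n^{3/2}/\log n)$ messages of $\bigO(\log n)$ bits on some graph, even with any-to-any communication and no capacity bound.
\end{theorem*}

\subparagraph*{Triangle Detection with Broadcasts} In \BCC there is no bound on what a node receives. A different embedding of the game still gives a polynomial lower bound.

\begin{theorem*}[cf.\ Thm.~\ref{thm:bcc}]
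For $a\ge a_0$, randomized triangle detection on graphs of arboricity at most $a$ takes $\Omega(\min\{a,n^{1/3}\}/B)$ rounds in $\BCC(B)$, and hence in broadcast \CONGEST.
\end{theorem*}

For $a\le n^{1/3}$ this is optimal up to a factor $\bigO(\log n)$. On general graphs, a gap to the deterministic bound of \cite{DKO14} remains.

\subparagraph*{Proof Idea} Our graphs have few \emph{hubs}, divided into a left and a right side, and $N$ \emph{witnesses}. A \emph{slot} is a pair of a left and a right hub. Each witness holds two sets $X,Y$ of slots. It is adjacent to the left ends of the slots in $X$ and the right ends of those in $Y$. Among the slots it may use, exactly one is an edge, and the witness does not know which. It lies on a triangle if this \emph{critical} slot is in $X\cap Y$. The two sides thus face a disjointness instance of size $N$ and lack the bandwidth to solve it. However, the witnesses see both sides and together send far more than $N$ bits. Their messages destroy the rectangle property on which two-party lower bounds rest.

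We restore this property on four inputs at a time. The pairs $(X,Y)$ that are consistent with the messages of one witness form a bipartite graph. In it we sample a square $\{X,X'\}\times\{Y,Y'\}$ through the actual input. Once one of the two sets of every other witness is revealed, the likelihoods of the four corners form a matrix of rank one. The hubs send only a small fraction of a bit per witness, which makes adjacent triangle-free corners almost equally likely. By rank one, the fourth corner is then just as likely. Finally, the witness cannot tell the critical slot from the others. So if the critical slot is outside $X\cup Y$, the corner $(X',Y')$ has a triangle with probability about $1/4$. The algorithm then gives the same answer on a yes-instance as on a no-instance.

\subsection{Further Related Work}

\subparagraph*{Subgraph Detection} For larger patterns such as $K_4$ and $C_4$, two-party reductions give polynomial lower bounds for randomized algorithms in \BCC \cite{DKO14}, and thus in \NCC. So the existence of hard decision problems in \NCC is not new. Our contribution concerns problems for which these reductions fail. The deterministic bound for triangles in \cite{DKO14} combines graphs made of many edge-disjoint triangles with the disjointness bound of \cite{RY15}. The listing bound of \cite{SW25} builds on \cite{IL17}.

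In \CONGEST with unicast messages, triangle detection takes $\Omega(\log\log n)$ rounds \cite{AS25}, and a recent preprint raises this to $\Omega(\log n/\log\log n)$ \cite{Tri26}. Polynomial round lower bounds there, or in the unicast congested clique, would imply new circuit lower bounds \cite{EFF19,DKO14}. Our round bounds do not apply to these two models, but our message bound does.

\subparagraph*{Bounds with Shared Edges} Robinson \cite{Rob21} proves polynomial \NCC lower bounds and superlinear message lower bounds for spanners, by measuring what nodes learn from their outputs. Dufoulon et al.\ \cite{DPP24} prove message lower bounds for optimization problems. Assadi, Kol and Zhang \cite{AKZ22} show that a maximal independent set takes $\Omega(\log\log n)$ rounds of polylogarithmic-size broadcasts. On the algorithmic side, \NCC can avoid the linear dependence on the arboricity for $(\Delta+1)$-coloring \cite{FGH24} and for maximal matching on nearly regular graphs \cite{LLU26}.

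\subparagraph*{Origins of the Techniques} Revealing one side of every other coordinate and then pasting executions together is the classical approach to two-party disjointness \cite{Raz92,BJKS04}. Passing to $2\times2$ grids of inputs is standard in number-on-forehead lower bounds \cite{BNS92}. We sample these grids by conditionally independent copying, as in entropy proofs for cases of Sidorenko's conjecture \cite{Sze14}. A well-informed player with less than one bit per subproblem appears in work on help bits \cite{NRS99} and on the multiphase problem \cite{Pat10,KW20}. Our embedding for broadcasts uses induced matchings, as does \cite{DKO14}, and we take them from \cite{AMS12}.

\section{A Lower Bound for the Witness Game}
\label{sec:game}

\subparagraph*{Preliminaries} Entropy $H$, mutual information $I$ and divergence $\KL$ use natural logarithms. The distance of two distributions is their total variation distance. Appendix~\ref{app:info} lists the facts about these quantities that we use.

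\begin{definition}[Witness game]\label{def:game}
Let $N,k\ge1$. A \emph{slot} is an element of $[k]\times\{0,1\}$, and \emph{block} $\ell$ consists of the slots $(\ell,0)$ and $(\ell,1)$. For each $j\in[N]$ draw the following.
\begin{enumerate}[(i)]
\item A uniform \emph{secret} $\theta_j\in\{0,1\}^k$. In the \emph{shared} game all secrets are equal, and in the \emph{private} game they are independent. The slot $(\ell,\theta_j(\ell))$ is \emph{live} for $j$, and the other slot of block $\ell$ is \emph{dead}.
\item Independently of everything else, a uniform index $i_j\in[k]$ and a uniform subset $D_j$ of $[k]\setminus\{i_j\}$. The \emph{critical slot} $p_j$ is the live slot of block $i_j$. The set $F_j$ consists of $p_j$ and the dead slots of the blocks in $D_j$.
\end{enumerate}
Let $\sigma=(\theta_j,i_j,D_j)_{j\in[N]}$. An instance consists of $\sigma$ and sets $X_j,Y_j\subseteq F_j$. Alice receives $\sigma$ and all $X_j$. Bob receives $\sigma$ and all $Y_j$. Witness $j$ receives only $(X_j,Y_j)$. The correct answer is ``yes'' if and only if $p_j\in X_j\cap Y_j$ for some $j$.
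\end{definition}

We call witness $j$ \emph{idle} if $p_j\notin X_j\cup Y_j$. The triple $L_j=(\theta_j,X_j,Y_j)$ determines whether $j$ is idle, because $p_j$ is the only live slot of $F_j$.

The distribution $\mu_0$ on no-instances is defined independently for each $j$, given $\sigma$. Draw a uniform $V_j\subseteq F_j$, a uniform $R_j\subseteq F_j\setminus\{p_j\}$ and a uniform direction $d_j\in\{\lft,\rgt\}$. Set $(X_j,Y_j)=(V_j,R_j)$ if $d_j=\lft$, and $(X_j,Y_j)=(R_j,V_j)$ otherwise. Each witness is idle with probability $1/2$. The distribution $\mu_1$ on yes-instances draws from $\mu_0$ and then adds $p_J$ to both $X_J$ and $Y_J$, for a uniform $J\in[N]$.

A \emph{protocol} is deterministic and runs for finitely many rounds. It may involve additional players without input. What a player sends depends on its input and on what it received earlier. What it receives is determined by the messages sent so far. The \emph{transcript} $\Pi$ lists all messages, and the answer is a function of $\Pi$. Let $\tau$ be the part of $\Pi$ sent by Alice and Bob. Let $\err_0$ and $\err_1$ be the error probabilities under $\mu_0$ and $\mu_1$.

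Consider a transcript $\pi$ that occurs on some instance. The \emph{cell} of a player is the set of inputs on which it sends its messages in $\pi$ when it is fed the messages it receives in $\pi$. We write $\cell_j$ for the cell of witness $j$ under $\Pi$. This is a random family of pairs of sets of slots. The two costs of a protocol, both measured under $\mu_0$, are
\[
 h=H(\tau)\qquad\text{and}\qquad \iota=\frac1N\sum_{j=1}^N I(\cell_j;L_j).
\]

\begin{lemma}\label{lem:cells}
Let $\pi,\pi'$ be transcripts that occur.
\begin{enumerate}[(i)]
\item An instance produces $\pi$ if and only if the input of every player lies in its cell under $\pi$.
\item Suppose that Alice and Bob send the same messages in $\pi$ and $\pi'$, and that for every witness the cells under $\pi$ and $\pi'$ intersect. Then $\pi=\pi'$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the rounds. For (i), the condition is clearly necessary. If it holds and the execution agrees with $\pi$ so far, then all players have received what they receive in $\pi$, so they also send their next messages from $\pi$. For (ii), suppose that $\pi$ and $\pi'$ agree so far. Running a witness on an input from both of its cells shows that its next messages agree. The same holds for the players without input, and for Alice and Bob by assumption.
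\end{proof}

\subsection{From No-Instances to Yes-Instances}

We first show that if Alice and Bob say little, then a typical $V_j$ is constrained only by the messages of witness $j$ itself. Let $Z=(\sigma,(d_j,R_j)_{j\in[N]})$. Let $\mathcal S_j$ be the family of subsets of $F_j$ that, in place of $V_j$, give a pair in $\cell_j$. It is determined by $(Z,\Pi)$. Let $\Delta_j$ be the distance between the distribution of $V_j$ given $(Z,\Pi)$ and the uniform distribution on $\mathcal S_j$.

\begin{lemma}\label{lem:flat}
Under $\mu_0$ we have $\frac1N\sum_j\E[\Delta_j]\le\sqrt{h/(2N)}$.
\end{lemma}

\begin{proof}
Fix $Z$, so that $V=(V_1,\dots,V_N)$ is uniform on $\prod_j2^{F_j}$. For a transcript $\pi$, let $u(\pi)$ be the density of its box $\prod_j\mathcal S_j$ in this product, and let $v(\pi)=\Pr[\Pi=\pi\mid Z]$. Given $\Pi=\pi$, the vector $V$ is uniform on a subset of the box of relative size $v(\pi)/u(\pi)$. Its divergence from the uniform distribution on the box is therefore $\ln(u(\pi)/v(\pi))$. Lemma~\ref{lem:facts}(i) and (ii) give
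\[
 2\sum_j\Delta_j^2\le\ln\frac{u(\Pi)}{v(\Pi)}.
\]
Let $w(\pi)$ be the unconditional probability under $\mu_0$ that $\tau$ takes its value in $\pi$. By Lemma~\ref{lem:cells}(ii), distinct transcripts with the same value of $\tau$ have disjoint boxes. Hence $\sum_\pi u(\pi)w(\pi)\le1$. Jensen's inequality yields $\E[\ln(u(\Pi)w(\Pi)/v(\Pi))\mid Z]\le0$. Averaging over $Z$, we obtain $2\sum_j\E[\Delta_j^2]\le\E[\ln(1/w(\Pi))]=h$. The claim follows by the Cauchy--Schwarz inequality.
\end{proof}

\begin{definition}[Random square]\label{def:square}
Let $\cell$ be a family of pairs of sets of slots and let $F$ be a set of slots. View the pairs in $\cell\cap(2^F\times2^F)$ as the edges of a bipartite graph. The \emph{random square in $\cell$ on $F$} extends an edge $(X,Y)$ to a quadruple $(X,Y,X',Y')$ as follows. First draw a uniform neighbor $Y'$ of $X$. Then draw a common neighbor $X'$ of $Y$ and $Y'$ with probability proportional to $1/\deg(X')$. We allow $X'=X$ and $Y'=Y$.
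\end{definition}

Let $z(Y,Y')$ be the sum of $1/\deg(X'')$ over all common neighbors $X''$ of $Y$ and $Y'$. The probability of extending $(X,Y)$ by $(X',Y')$ is
\begin{equation}\label{eq:q}
 q(X,Y,X',Y')=\frac1{\deg(X)\,\deg(X')\,z(Y,Y')}
\end{equation}
if all pairs in $\{X,X'\}\times\{Y,Y'\}$ are edges. We set $q=0$ otherwise. The point of the weights is that $q$ is unchanged by exchanging $X$ with $X'$, and also by exchanging $Y$ with $Y'$.

Draw an instance from $\mu_0$ conditioned on $j$ being idle, and extend $(X_j,Y_j)$ by the random square in $\cell_j$ on $F_j$. Let $\varphi_j$ be the probability that $p_j\in X'\cap Y'$, and let $\varphi=\frac1N\sum_j\varphi_j$.

\begin{lemma}\label{lem:paste}
Every protocol satisfies $\varphi\le2\,\err_0+\err_1+4\sqrt{2h/N}$.
\end{lemma}

\begin{proof}
Consider the following experiment. Draw an instance from $\mu_0$ and a uniform $J\in[N]$, and write $p=p_J$. Replace $X_J,Y_J$ by independent uniform subsets $X,Y$ of $F_J$. Run the protocol, and extend $(X,Y)$ by the random square in $\cell_J$ on $F_J$. Let $Q$ be the distribution of
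\[
 \omega=(\Gamma,X,Y,X',Y'),\qquad\text{where }\Gamma=\big(J,\sigma,(d_j,R_j)_{j\ne J},\Pi\big).
\]
Conditioned on $p\notin Y$, the instance is distributed as under $\mu_0$ conditioned on $d_J=\lft$. Likewise, $p\notin X$ corresponds to $d_J=\rgt$. The event $p\notin X\cup Y$ has probability $1/4$ and gives $\mu_0$ conditioned on $J$ being idle. The event $p\in X\cap Y$ has probability $1/4$ and gives $\mu_1$.

Fix all entries of $\Gamma$ except $\Pi$, and fix a transcript $\pi$. The remaining randomness of the instance consists of two independent parts. The left part is $X$ together with the $V_j$ for $j\ne J$ with $d_j=\lft$. The right part is $Y$ together with the $V_j$ for $j\ne J$ with $d_j=\rgt$. The input of every player other than witness $J$ depends on at most one part. By Lemma~\ref{lem:cells}(i), the event $\Pi=\pi$ is thus the intersection of an event on the left part, an event on the right part, and the event that $(X,Y)$ lies in the cell of $J$ under $\pi$. Summing over the $V_j$ gives nonnegative functions $f_\Gamma,g_\Gamma$ with
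\[
 Q(\omega)=f_\Gamma(X)\,g_\Gamma(Y)\,q(X,Y,X',Y'),
\]
where the function $q$ is determined by $\Gamma$. Let $\omega^\lft$ arise from $\omega$ by exchanging $X$ and $X'$, let $\omega^\rgt$ arise by exchanging $Y$ and $Y'$, and let $\omega^{\lft\rgt}$ arise by both exchanges. The symmetries of $q$ give $Q(\omega)Q(\omega^{\lft\rgt})=Q(\omega^\lft)Q(\omega^\rgt)$. Since $\alpha\beta\ge1-|1-\alpha|-|1-\beta|$ for all $\alpha,\beta\ge0$, it follows that
\begin{equation}\label{eq:corner}
 Q(\omega^{\lft\rgt})\ge Q(\omega)-|Q(\omega)-Q(\omega^\lft)|-|Q(\omega)-Q(\omega^\rgt)|.
\end{equation}

Let $\mathcal W$ be the set of outcomes with $p\notin X\cup Y$ and $p\in X'\cap Y'$, so that $Q(\mathcal W)=\varphi/4$. We next bound the two differences on $\mathcal W$. Let $\Delta_\lft=\E[\Delta_J\mid d_J=\lft]$ under $\mu_0$, and define $\Delta_\rgt$ likewise. Lemma~\ref{lem:flat} gives $\Delta_\lft+\Delta_\rgt\le\sqrt{2h/N}$.

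Condition $Q$ on $p\notin Y$, an event of probability $1/2$. Then $(\Gamma,Y)$ plays the role of $(J,Z,\Pi)$, and $X$ plays the role of $V_J$. Suppose that we redraw $X$ uniformly among the neighbors of $Y$ before drawing the square. This changes the conditional distribution by distance $\Delta_\lft$. The new probability of $\omega$ is a function of $(\Gamma,Y)$ times $q(X,Y,X',Y')$, so it is invariant under $\omega\mapsto\omega^\lft$. Hence $Q(\,\cdot\mid p\notin Y)$ has distance at most $2\Delta_\lft$ from its image under this map. The pairs $\{\omega,\omega^\lft\}$ with $\omega\in\mathcal W$ are disjoint, and each contributes $2|Q(\omega)-Q(\omega^\lft)|$ to that distance. The same argument applies on the other side, where we condition on $p\notin X$ and redraw $Y$. Therefore
\[
 \sum_{\omega\in\mathcal W}|Q(\omega)-Q(\omega^\lft)|\le\Delta_\lft
 \qquad\text{and}\qquad
 \sum_{\omega\in\mathcal W}|Q(\omega)-Q(\omega^\rgt)|\le\Delta_\rgt.
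\]

Under $\mu_0$ conditioned on $J$ being idle, the answer is ``yes'' with probability at most $2\,\err_0$. So the outcomes in $\mathcal W$ with answer ``no'' have total probability at least $(\varphi-2\,\err_0)/4$. We sum \eqref{eq:corner} over these outcomes. Their images $\omega^{\lft\rgt}$ are distinct, belong to yes-instances and still have answer ``no''. Hence $\err_1/4\ge(\varphi-2\,\err_0)/4-\sqrt{2h/N}$.
\end{proof}

\subsection{Random Squares Reach the Critical Slot}

It remains to show that $\varphi$ is large when both costs are small. The following lemma holds for every cell. It says that only few starting edges are likely to lead into a given sparse set of quadruples.

\begin{lemma}\label{lem:spread}
Let $\cell$ be arbitrary, let $|F|=f$, and let $\mathcal A\subseteq(2^F)^4$ have density at most $\eta>0$. Then $4^{-f}\sum_{\mathcal A}q\le4\eta^{1/4}$.
\end{lemma}

\begin{proof}
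Give each quadruple the weight $4^{-f}q$, and let $\gamma=\eta^{1/4}$. The quadruples with a given $X$ have total weight $4^{-f}\deg(X)$. Hence those with $\deg(X)\le\gamma2^f$ have total weight at most $\gamma$. By symmetry, so do those with $\deg(X')\le\gamma2^f$. By \eqref{eq:q}, the quadruples with a given pair $(Y,Y')$ have total weight $4^{-f}z(Y,Y')$. Hence those with $z(Y,Y')\le\gamma$ have total weight at most $\gamma$. Every other quadruple has weight at most $16^{-f}\gamma^{-3}$, so those in $\mathcal A$ contribute at most $\eta\gamma^{-3}=\gamma$.
\end{proof}

We now consider a single idle witness and drop its index. Its data $(\theta,i,D,X,Y)$ has probability
\begin{equation}\label{eq:idle}
 2^{-k}\cdot k^{-1}\cdot2^{-(k-1)}\cdot4^{-|D|}
\end{equation}
whenever $i\notin D$ and $X,Y$ consist of dead slots of blocks in $D$. As before, these data define $p$, $F$ and $L=(\theta,X,Y)$.

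\begin{lemma}\label{lem:hide}
There is a constant $c$ with the following property. Let $(\theta,i,D,X,Y)$ have the distribution \eqref{eq:idle}. Let $\cell$ be a random family that always contains $(X,Y)$, is independent of $(i,D)$ given $L$, and satisfies $I(\cell;L)\le\lambda$. Extend $(X,Y)$ by the random square in $\cell$ on $F$. Then
\[
 \Pr[p\in X'\cap Y']\ge0.24-c\sqrt{(\lambda+1)/k}.
\]
\end{lemma}

\begin{proof}
By choosing $c$ large we may assume that $k$ is large and that $\lambda+1\le k$. Let $\bar p$ be the dead slot of block $i$, let $F^-=F\setminus\{p\}$, and let $\bar F=F^-\cup\{\bar p\}$. We first show that we can replace $p$ and $F$ by $\bar p$ and $\bar F$. We then prove the claim for the latter.

The probability that the square reaches $p$ is the expectation of a $[0,1]$-valued function of $p$ and $W=(\cell,X,Y,F^-,i)$. Given $(X,Y,F^-,i)$, the bit $\theta(i)$ is uniform. By Lemma~\ref{lem:facts}(i) and Jensen's inequality, the distance between $(W,p)$ and $(W,\bar p)$ is therefore
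\begin{equation}\label{eq:switch}
 \E\,\big|2\Pr[\theta(i)=1\mid W]-1\big|\le\sqrt{2\,I(\theta(i);\cell\mid X,Y,F^-,i)}.
\end{equation}
Call a block \emph{empty} if it does not meet $X\cup Y$, and condition on $(X,Y)$. By \eqref{eq:idle}, the secret is fixed on the nonempty blocks and uniform on the set $U$ of empty blocks. The index $i$ is uniform on $U$, and each other empty block lies in $D$ independently with probability $1/5$. The pair $(i,D)$ is independent of $\theta$, and hence by assumption of $(\theta,\cell)$. Knowing $F^-$ amounts to knowing $D$ and the secret on $D$.

Lemma~\ref{lem:facts}(iv) thus bounds the information in \eqref{eq:switch}, for this value of $(X,Y)$, by $\frac5{4|U|}$ times the conditional information between $\theta$ and $\cell$. The former is also at most $\ln2$, and the latter has expectation at most $\lambda$. Given $i$, the blocks are empty independently and each with probability at least $5/8$. So Hoeffding's inequality gives $\Pr[|U|<k/2]\le e^{-k/32}$. Altogether,
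\[
 I(\theta(i);\cell\mid X,Y,F^-,i)\le3\lambda/k+e^{-k/32},
\]
and the replacement changes the probability by $\bigO(\sqrt{(\lambda+1)/k})$.

From now on we draw the square on $\bar F$. Call a quadruple of subsets of $\bar F$ \emph{deficient} if less than a fraction $0.24$ of the slots in $\bar F\setminus(X\cup Y)$ lie in $X'\cap Y'$. By \eqref{eq:idle} and the assumed independence, $\bar p$ is uniform on $\bar F\setminus(X\cup Y)$ given $(\theta,\bar F,X,Y,\cell)$. The square depends only on these conditioned variables and fresh randomness. Hence
\begin{equation}\label{eq:deficient}
 \Pr[\bar p\in X'\cap Y']\ge0.24\,\big(1-\Pr[\text{the square is deficient}]\big).
\end{equation}

In a uniform quadruple, a slot lies outside $X\cup Y$ with probability $1/4$, and with probability $1/16>0.24/4$ it lies outside $X\cup Y$ and in $X'\cap Y'$. By Hoeffding's inequality, the deficient quadruples have density $e^{-\Omega(|\bar F|)}$. Moreover, $|\bar F|\ge k/4$ except with probability $e^{-k/8}$.

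Consider a reference experiment in which $\cell$ is drawn from its marginal distribution, independently of $(\theta,i,D,X,Y)$, and a square is drawn only if $(X,Y)\in\cell$. Given $\bar F$ and $\cell$, each pair $(X,Y)$ then has probability at most $4\cdot4^{-|\bar F|}$. By Lemma~\ref{lem:spread}, the reference experiment produces a deficient square with probability $e^{-\Omega(k)}$. The divergence of the actual experiment from the reference experiment is $I(\cell;\theta,i,D,X,Y)=I(\cell;L)\le\lambda$. By Lemma~\ref{lem:facts}(iii), the actual square is deficient with probability $\bigO((\lambda+1)/k)$. Together with \eqref{eq:deficient}, this proves the lemma.
\end{proof}

We can now prove the lower bound for the game.

\begin{theorem}\label{thm:game}
There is a constant $\eps>0$ such that every protocol for the shared or the private witness game with $\err_0,\err_1\le1/20$ satisfies $h\ge\eps N$ or $\iota+1\ge\eps k$.
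\end{theorem}

\begin{proof}
Alice and Bob know $(i_j,D_j)$, so the independence required in Lemma~\ref{lem:hide} need not hold exactly. Let $\kappa_j=I(i_j,D_j;\cell_j\mid L_j)$ under $\mu_0$, and let $\mathbf L=(L_1,\dots,L_N)$. Given $\mathbf L$, the pairs $(i_j,D_j)$ are independent, and the distribution of the $j$-th pair depends only on $L_j$. By Lemma~\ref{lem:cells}(ii), $\mathbf L$ and $\tau$ determine $\Pi$. With Lemma~\ref{lem:facts}(ii) we obtain
\[
 \sum_j\kappa_j\le\sum_jI(i_j,D_j;\Pi\mid\mathbf L)\le H(\Pi\mid\mathbf L)\le h.
\]

Now condition on $j$ being idle. This event is determined by $L_j$ and has probability $1/2$, so it at most doubles $\kappa_j$ and $I(\cell_j;L_j)$. Redraw $(i_j,D_j)$ from its distribution given $L_j$. By Lemma~\ref{lem:facts}(i), this changes the distribution of $(L_j,i_j,D_j,\cell_j)$ by distance at most $\sqrt{\kappa_j}$. Afterwards Lemma~\ref{lem:hide} applies, and we get
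\[
 \varphi_j\ge0.24-\sqrt{\kappa_j}-c\sqrt{(2I(\cell_j;L_j)+1)/k},
\]
where the information is again taken under $\mu_0$. We average over $j$ and compare with Lemma~\ref{lem:paste}, which gives $\varphi\le0.15+4\sqrt{2h/N}$. The result is
\[
 0.09\le7\sqrt{h/N}+c\sqrt{(2\iota+1)/k}.
\]
One of the two terms on the right is at least $0.045$, and the theorem follows.
\end{proof}

\section{Decision Problems in \NCC}
\label{sec:ncc}

We begin with a graph construction that serves both versions of the game. Take a bipartite graph, the \emph{host}, whose nodes we call left and right hubs. For each $j\in[N]$ fix an induced matching of the host with $2k$ edges, and identify these edges with the slots of $j$. For the shared game, all $N$ matchings and identifications are the same. For the private game, the matchings are edge-disjoint.

\begin{definition}[Core]\label{def:core}
The \emph{core} of an instance consists of the hubs and one node $w_j$ per witness. Its edges are the critical slots $p_1,\dots,p_N$, the edges from $w_j$ to the left ends of the slots in $X_j$, and the edges from $w_j$ to the right ends of the slots in $Y_j$.
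\end{definition}

\begin{lemma}\label{lem:core}
The core contains a triangle if and only if the instance is a yes-instance.
\end{lemma}

\begin{proof}
If $p_j\in X_j\cap Y_j$, then $w_j$ and $p_j$ form a triangle. Conversely, the core is tripartite, so a triangle consists of some $w_j$ and a critical slot $p_{j'}$. The matching of $j$ covers both ends of $p_{j'}$ and is induced. Hence $p_{j'}$ is a slot of $j$, and it lies in $X_j\cap Y_j$. In the private game this implies $j'=j$. In the shared game, $p_{j'}$ is a live slot in $F_j$ and thus equals $p_j$.
\end{proof}

We \emph{pad} a core with fewer than $n/3$ nodes to $n$ nodes as follows. Add a root, join it to each core node by a separate path of length $3$, and attach all remaining nodes to the root as leaves. This adds $n-1$ edges and no triangle, and the result has diameter at most $6$. The added nodes can be deleted one by one at degree at most $2$.

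With fixed identifiers, a deterministic distributed algorithm on the padded graph is a protocol for the game. Alice simulates the left hubs, Bob simulates the right hubs, and witness $j$ simulates $w_j$. The added nodes have fixed neighborhoods and are players without input. We treat the output bit of a node as its last message.

For a randomized algorithm, we run constantly many independent copies and take the majority of their answers, which is a function of the transcript. We may therefore assume error at most $1/100$, at the price of a constant factor in all costs.

\subsection{Impossibility of Simulating \MPC in \NCC}

\begin{theorem}\label{thm:ncc}
Let $a\ge a_0$. Every randomized $\NCC(C)$ algorithm for triangle detection or for the distance problem takes $\Omega(\min\{a,\sqrt n\}/(C\log n))$ rounds. This holds even on graphs with arboricity at most $a$, diameter at most $6$ and at most $n+a^3/2$ edges.
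\end{theorem}

\begin{proof}
Let $k=\lfloor\min\{a,\sqrt n\}/2\rfloor$ and $N=k^2$. We use the shared game, with a single matching of $2k$ edges as the host. For triangle detection we take the padded core and apply Lemma~\ref{lem:core}.

For the distance problem we modify the core before padding it. Delete the edges between hubs. Add a node $s$ adjacent to the left ends of all live slots, and a node $t$ adjacent to their right ends. Alice simulates $s$ and Bob simulates $t$. The modified core is bipartite, with $s$, $t$ and the witnesses on one side, and $s$ and $t$ have no common neighbor. A path of length $4$ between them passes through a left hub, a witness $w_j$ and a right hub. Such a path exists if and only if $p_j\in X_j\cap Y_j$. A shortest path through the root has length $6$. So the distance is $4$ on yes-instances and $6$ on no-instances.

In both cases the core has at most $k^2+4k+2<n/3$ nodes and at most $2k^3+2k\le a^3/2$ edges. After deleting the padding, each witness has degree at most $2k$, and after deleting the witnesses a forest remains. Thus the arboricity is at most $2k\le a$.

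Consider an algorithm with $r$ rounds and error $1/100$, and fix its random bits so that $\err_0+\err_1\le1/20$. Everything that a node sends, receives and outputs can be encoded in $b\in\bigO(rC\log n+1)$ bits. These bits determine its cell. Hence $\iota\le b$ and $h\le(4k+2)b$. By Theorem~\ref{thm:game}, we have $(4k+2)b\ge\eps k^2$ or $b+1\ge\eps k$. As $k$ exceeds a large constant, both cases give $rC\log n\in\Omega(k)$.
\end{proof}

\begin{corollary}\label{cor:separation}
Let $S=n^\delta$ for a constant $\delta\in(0,1)$, and let $2n\le m\le n^{3/2}$. On graphs with at most $m$ edges, the distance problem takes $\bigO(1)$ rounds in $\MPC(M,S)$ for some $M$ with $MS\in\Theta(m)$. Every randomized $\NCC(MS/n)$ algorithm for it takes $\Omega(n/(m^{2/3}\log n))$ rounds.
\end{corollary}

\begin{proof}
In \MPC, sorting $\bigO(m)$ records and aggregating them by key take constantly many rounds with total memory $\bigO(m)$ \cite{GSZ11}, see also \cite[Appendix~A]{SW25}. Initially mark $s$. One aggregation tells each edge which of its endpoints are marked, and a second marks all neighbors of marked nodes. After four repetitions, $t$ is marked if and only if the distance is $4$. For the lower bound, apply Theorem~\ref{thm:ncc} with $a=\lfloor m^{1/3}\rfloor$ and $C\in\Theta(m/n)$.
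\end{proof}

Triangle detection gives the same separation under the promise that the input is one of our padded cores. There are then only $2kN\in\bigO(m)$ candidate triangles, and they are known in advance. \MPC checks them in constantly many rounds, as in \cite[Section~2.1]{SW25}.

\subsection{Message Complexity}

Without a capacity bound, the few hubs in Theorem~\ref{thm:ncc} could afford to communicate much more than the other nodes. We prevent this by superimposing many instances, any of which might contain the triangle. Some restriction on the running time is needed, since silence can encode the input in exponentially many rounds \cite{Rob21}.

\begin{theorem}\label{thm:messages}
Consider a randomized algorithm for triangle detection that runs for $n^{\bigO(1)}$ rounds and may send messages of $\bigO(\log n)$ bits between any two nodes. On some triangle-free graph of diameter at most $6$, it sends $\Omega(n^{3/2}/\log n)$ messages in expectation.
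\end{theorem}

\begin{proof}
Let $k=\lfloor\sqrt n/4\rfloor$ and $N=k^2$. Take $k$ independent instances of the shared game, with disjoint sets of $4k$ hubs but the same nodes $w_1,\dots,w_N$. The union of their cores has $5k^2<n/3$ nodes, and we pad it. Every triangle contains an edge between two hubs and thus lies within one core.

Suppose that the algorithm has error $1/100$ and sends $T$ messages in expectation when all instances are drawn from $\mu_0$. Select one of the $k$ instances uniformly at random. In expectation its hubs send at most $T/k$ messages, and an average witness sends and receives at most $2T/N$ messages. The error is at most $1/100$ whether the selected instance is drawn from $\mu_0$ or from $\mu_1$.

By Markov's inequality, we can fix the selection, the other instances and the random bits so that none of these four expectations exceeds five times its bound. We obtain a protocol for the selected instance with $\err_0,\err_1\le1/20$. The other hubs are players without input, and the edges to them become part of the programs of the witnesses.

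A message together with its round, sender and receiver has $\bigO(\log n)$ bits. Entropy is at most the expected length of a prefix-free encoding, so
\[
 h\in\bigO\big(\tfrac Tk\log n+k\big)\qquad\text{and}\qquad\iota\in\bigO\big(\tfrac T{k^2}\log n+1\big).
\]
Both alternatives of Theorem~\ref{thm:game} give $T\log n\in\Omega(k^3)$.
\end{proof}

\section{Triangle Detection in \BCC}
\label{sec:bcc}

The shared game is easy with broadcasts, because the hubs can announce the secret. We therefore use the private game. Each witness now hears the whole transcript, but on average only a fraction $1/N$ of it concerns its own data. The price is that we need $N$ edge-disjoint induced matchings on few hubs.

\begin{lemma}[\cite{AMS12}]\label{lem:ams}
As $K\to\infty$, there are graphs on $K$ nodes with $\binom K2-o(K^2)$ edges whose edge set can be partitioned into induced matchings of size at least $K^{1-o(1)}$ each.
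\end{lemma}

\begin{theorem}\label{thm:bcc}
Let $a\ge a_0$. Every randomized $\BCC(B)$ algorithm for triangle detection takes $\Omega(\min\{a,n^{1/3}\}/B)$ rounds. This holds even on graphs with arboricity at most $a$ and diameter at most $6$.
\end{theorem}

\begin{proof}
Let $k=\lfloor\min\{a/2,n^{1/3}\}\rfloor$, $K=k^2$ and $N=\lfloor k^3/8\rfloor$. Take the graph of Lemma~\ref{lem:ams} on $[K]$. Cut its matchings into pieces of $2k$ edges and discard the remainders. Since $2k\in o(K^{2/3})$, we lose only a fraction $o(1)$ of the edges and obtain $(1/4-o(1))k^3$ pieces, of which we keep $N$. The host has a left and a right copy of $[K]$. For each kept edge $\{u,v\}$ with $u<v$, it joins the left copy of $u$ to the right copy of $v$. The pieces are edge-disjoint induced matchings of the host.

We use the private game. The core has $N+2K<n/3$ nodes, and we pad it. The critical slots are independent, and each is uniform among the $2k$ edges of its matching. A hub lies in at most $K$ matchings. So its number of neighboring hubs is a sum of independent indicators with mean at most $k/2$. By a Chernoff bound, all these numbers are at most $k$, except with probability $2Ke^{-k/6}\le1/100$. This holds under both $\mu_0$ and $\mu_1$. In that case the arboricity is at most $2k\le a$, as we can delete first the padding, then the witnesses and then the hubs.

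Consider an algorithm with $r$ rounds and error $1/100$ on the promised graphs. On all other graphs we truncate it to $r$ rounds and $B$ bits per round. It errs with probability at most $2/100$ under each of $\mu_0$ and $\mu_1$, so we can fix its random bits with $\err_0+\err_1\le1/20$.

The broadcasts and the output of one node can be encoded in $b\in\bigO(rB+1)$ bits. Thus $h\le2Kb$. The messages of the padding nodes are determined by those of the core nodes, so $H(\Pi)\le(N+2K)b$. In the private game, $L_1,\dots,L_N$ are independent under $\mu_0$. Lemma~\ref{lem:facts}(ii) therefore gives
\[
 \iota\le\frac1N\sum_jI(\Pi;L_j)\le\frac{H(\Pi)}N\le2b.
\]
By Lemma~\ref{lem:core} and Theorem~\ref{thm:game}, we have $2k^2b\ge\eps\lfloor k^3/8\rfloor$ or $2b+1\ge\eps k$. Both cases give $rB\in\Omega(k)$.
\end{proof}

The dependence on $a$ is nearly optimal, by the reconstruction method of \cite{BMN11}. Each node broadcasts its degree and the first $2a$ power sums of the identifiers of its neighbors, modulo a prime between $n+1$ and $2n$. These $\bigO(a\log n)$ bits determine the neighbors of every node of degree at most $2a$. A graph of arboricity at most $a$ always has such a node. Deleting it, updating the sums and repeating recovers the whole graph.

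Our argument stops at $\sqrt n$ in \NCC and at $n^{1/3}$ in \BCC because Lemma~\ref{lem:flat} is useful only when the hubs send less than one bit per witness. We do not know whether randomized triangle detection on dense graphs takes nearly linear time in either model at logarithmic bandwidth.

\appendix
\section{Further Preliminaries}
\label{app:info}

The following facts are standard. We refer to \cite{CT06} for background.

\begin{lemma}\label{lem:facts}
Let $P,P'$ be distributions on a finite set, and let $W$ be a discrete random variable.
\begin{enumerate}[(i)]
\item The distance between $P$ and $P'$ is at most $\sqrt{\KL(P\|P')/2}$.
\item If $P'$ is a product distribution, then the divergences between the marginals of $P$ and $P'$ sum to at most $\KL(P\|P')$. In particular, independent variables $A_1,\dots,A_N$ satisfy $\sum_jI(A_j;W)\le H(W)$. The same holds conditionally on any further variable.
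\item Every event $\mathcal E$ with $P'(\mathcal E)\le\eta<1$ satisfies $P(\mathcal E)\le(\KL(P\|P')+\ln2)/\ln(1/\eta)$.
\item Let $A=(A_i)_{i\in U}$ have independent entries. For $i\in U$, let $D\subseteq U\setminus\{i\}$ contain each element with probability $\rho<1$, independently of each other and of $(A,W)$. Then
\[
 \sum_{i\in U}\E_D\big[I(A_i;W\mid A_D)\big]\le\frac{I(A;W)}{1-\rho}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Pinsker's inequality, and (ii) follows from the subadditivity of entropy. For (iii), data processing with the indicator of $\mathcal E$ gives $\KL(P\|P')\ge P(\mathcal E)\ln(1/\eta)-\ln2$.

For (iv), denote the left side by $\psi(\rho)$. By independence, $I(A_i;W\mid A_D)=I(A_i;W,A_D)$, which can only grow with $D$. So $\psi$ is nondecreasing. Give each index an independent uniform time in $[0,1]$, and apply the chain rule to $I(A;W)$ in the order of these times. Taking expectations yields $I(A;W)=\int_0^1\psi(x)\,dx\ge(1-\rho)\psi(\rho)$.
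\end{proof}

\end{document}
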